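# Universal dynamics and programmable chaotic switching in an associative memory model with synaptic depression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which macroscopic dynamics can be produced by correlations among the patterns of a Hebbian network with synaptic depression. The neurons are stochastic, binary and synchronously updated, and the number of patterns is finite. Let $U$ be the release fraction and $\tau>1$ the recovery time, and suppose that $U\tau(2\tau-1)>1$. Fix any positive temperature and any joint law of $n$ memories.

We prove that finitely many further patterns, specially designed but with arbitrarily small pairwise correlations, can make the overlaps with the memories follow any smooth map with a trapping region. This holds on an open forward-invariant set of states, with arbitrarily small error per step. Hyperbolic attractors are reproduced up to topological conjugacy and a cyclic phase. For any irreducible aperiodic Markov chain on the memories, the macroscopic dynamics can be made chaotic and made to retrieve the memories according to that chain, except for a small fraction of the time. The per-step approximation persists in a network of $N$ neurons for a time exponential in $N$. The condition on $U$ and $\tau$ is sharp: when it fails, every macroscopic orbit approaches the fixed points.

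## 1. Introduction

Hebbian couplings give an associative memory an energy function, so its macroscopic state comes to rest [1, 2]. Synaptic depression [3] removes this constraint and can make the state alternate between a memory and its negative [4]. Otsubo, Nagata, Oizumi and Okada [5] derived sublattice equations for this model. For three correlated patterns they found numerically an orbit that visits the memories in turn, and they suggested a connection with memory search and chaotic wandering [6].

Their couplings are symmetric, and all their synapses obey the same depression law. The only place where an order of recall can be written is the joint law of the patterns. We ask how much can be written there.

Earlier work has treated particular behaviors. These include oscillations around spurious states [7], finite chains of overlapping memories under finely tuned parameters [8], and chaotic hopping in a variant with fast synaptic noise [9]. Transition graphs with at most one successor per memory have been analyzed by placing the graph in a separate slow feedback [10]. For random patterns and adaptive thresholds, structured transitions were found to require more than binary units [11]. Designed stochastic switching [12] and stored chaotic attractors [13] have been obtained numerically with asymmetric couplings.

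We prove that the model of [5], with a general pattern law, is dynamically universal exactly when

$$\Gamma:=U\tau(2\tau-1)>1 .$$

Under this condition, designed extra patterns make the overlaps approximate any smooth map with a trapping region, on an open set of states (Theorem 1). They can also produce deterministic chaotic switching with approximately the statistics of any irreducible aperiodic Markov chain (Theorem 2). The per-step approximation holds in large finite networks for exponentially long times (Theorem 3). A Lyapunov function shows that $\Gamma>1$ is necessary (Theorem 4). At $\tau=100$, as used in [5], the condition is $U>1/19900$. The number of extra patterns is independent of $N$, but we do not estimate it.

Two ideas are borrowed. Using a clock to make a symmetric network act in one direction comes from Orponen [14] and Šíma, Orponen and Antti-Poika [15], whose clocks either run down or are external. Storing extra patterns to obtain a desired Hebbian matrix appears in [8]. Here the clock must be sustained by depression all the way down to the threshold. The simulation must also control derivatives despite depression and reciprocal feedback, and its realization by binary patterns must be stable at the given temperature.

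Section 2 defines the model. Section 3 constructs the patterns, §4 derives the theorems, and §5 concludes. The Lyapunov function is given in the appendix.

## 2. Model

Throughout, $\tau>1$, $0<U\le1$ and $0<\beta<\infty$. The pattern vectors $\xi_i=(\xi_i^1,\dots,\xi_i^p)$, $1\le i\le N$, are independent with law $P$ on $\{\pm1\}^p$. With $g(h)=1/(1+e^{-h})$, the states $s_i\in\{0,1\}$ are updated simultaneously by

$$
\begin{gathered}
\mathrm{Prob}[s_i(t+1)=1]=g(2\beta h_i(t)),\qquad h_i=\frac1N\sum_{j\ne i}\xi_i\cdot\xi_j\,(2s_jx_j-1),\\
x_i(t+1)=x_i(t)+\frac{1-x_i(t)}{\tau}-Ux_i(t)s_i(t).
\end{gathered}\tag{1}
$$

We write

$$\gamma=\tau U,\quad \rho=1-1/\tau,\quad \alpha=\rho-U,\quad q=\max(\rho,|\alpha|),\quad \lambda=(1+q)/2 ,$$

so that $0<q<\lambda<1$.

The neurons with $\xi_i=\eta$ form a sublattice, with firing rate $m_\eta$, mean resource $X_\eta$ and output $r_\eta=m_\eta X_\eta$. Let $\mathbb E$ denote the average over sublattices under $P$, and let a prime on a dynamical variable denote its next value. The macroscopic equations of [5] are

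$$
m'_\eta=g(H_\eta),\quad H_\eta=4\beta\,\eta\cdot\mathbb E[\eta(r-\tfrac12)],\qquad X'_\eta=\rho X_\eta+1/\tau-Ur_\eta. \tag{2}
$$

They define a map $S$ of the cube of states $y=(m_\eta,X_\eta)\in[0,1]^{2|\operatorname{supp}P|}$ into itself. Interiors and neighborhoods of sets of states are always relative to the cube. Perturbations obey

$$|\delta X'|\le q|\delta X|+|\delta m|. \tag{3}$$

The first $n$ patterns are the *memories*. Their law $\nu$ on $\{\pm1\}^n$ is prescribed and has support $\Sigma$. An *extension* of $\nu$ is a law $P$ with this marginal. The overlap vector $M$ has components $M^\mu=\mathbb E[\eta^\mu(2m-1)]$ for $\mu\le n$, and is measured in the maximum norm. Its possible values form the polytope

$$\mathcal P=\Big\{\sum_{\sigma\in\Sigma}\nu_\sigma\sigma(2\varphi_\sigma-1):0\le\varphi_\sigma\le1\Big\}.$$

A *target* consists of a $C^1$ map $F:\mathbb R^d\to\mathbb R^d$, a nonempty compact set $Z$ with $F(Z)\subset\operatorname{int}Z$, and a continuous map $\Phi:Z\to\mathcal P$. Thus $F$ is the desired dynamics and $\Phi$ specifies how it should appear in the overlaps.

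## 3. Analysis

In this section $\Gamma>1$. We first work with a *population network*. It has finitely many populations $a$, each with a size $w_a>0$ and a memory type $\sigma_a\in\Sigma$, and a symmetric matrix $C$. It obeys (2) with

$$w_aH_a=\sum_bC_{ab}(r_b-\tfrac12). \tag{4}$$

The memories contribute $C^{\rm mem}_{ab}=4\beta w_aw_b\,\sigma_a\cdot\sigma_b$. We call $C$ *admissible* if $C-C^{\rm mem}$ is positive definite. In §3.4 admissible matrices are realized by patterns.

### 3.1 A clock sustained by depression

**Lemma 1.** For all large $L$ there are $2L+1$ binary sequences $s_a(t)$ of period $L$, and a positive definite matrix $C^0$, with the following properties. Let $r(t)$ be the periodic output when $m(t)=s(t)$.

1. For $t\in\mathbb Z_L$, the vectors $s(t)$ are distinct and the vectors $r(t)-\frac12$ are linearly independent.
2. The number $[C^0(r(t)-\frac12)]_a$ is positive if $s_a(t+1)=1$ and negative otherwise.

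*Proof.* A rested neuron that fires from time $0$ onward has output $e(k)/(1+\gamma)$, where $e(k)=(1+\gamma\alpha^k)\mathbf 1_{k\ge0}$. Put

$$c=\frac12+\frac\gamma{1-\alpha},\qquad W(k)=\sum_{i\ge0}(i+c)\,[e(i+k)-e(i+1)].$$

Let $S_0=\sum_{i\ge0}(i+c)\alpha^i$. Since $1-\alpha=(1+\gamma)/\tau$, we have $\gamma(1-\alpha)S_0=\Gamma/2$. The sum $\sum_i(i+c)[e(i+k)-1]$ equals $\gamma S_0\alpha^k$ for $k\ge0$. For $k=-j\le0$ it equals

$$-\sum_{i<j}(i+c)+\gamma\sum_{i\ge0}(i+j+c)\alpha^i=\gamma S_0-j^2/2 .$$

Consequently

$$W(k)=\frac{\Gamma-k^2}2\quad(k\le0),\qquad W(k)=-\frac\Gamma2\sum_{j=1}^{k-1}\alpha^j\ge-\frac\Gamma2(k-1)\quad(k\ge1).$$

Because $\Gamma>1$, we can choose $b$ with $\max(1/2,\Gamma/6)<b<\Gamma/2$. Then

$$W(k)>b(1-k^2)\qquad\text{for every }k\ne1. \tag{5}$$

The partial sums over $i\le I$ are at least $-k^2/2-O(1+|k|)$, uniformly in $I$, and converge for each $k$. As $b>1/2$, (5) therefore holds for some finite partial sum. Fix that $I$.

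Take $L$ *long* populations. Number $j$ fires during the $\lfloor L/2\rfloor$ steps starting at phase $j$, and has output $r^L(t-j)$. Assign to it the field $h(t-j)$, where

$$h(i)=(1+\gamma)(i+c)\mathbf 1_{0\le i\le I}\pm\epsilon_1 .$$

The sign is positive exactly when the population is to fire at the next step. For large $L$, the whole of $h(i)$ has this sign. Put

$$W_L(k)=\sum_{i\in\mathbb Z_L}h(i)\,[r^L(i+k)-r^L(i+1)],\qquad k_L=\frac{\sin(\pi k/L)}{\sin(\pi/L)} .$$

For $\epsilon_1=0$, $W_L$ is bounded uniformly in $L$ and converges pointwise to the chosen partial sum. Also $k_L\to k$, and $|k_L|\ge2|k|/\pi$ for $|k|\le L/2$. Hence, for large $L$ and then small $\epsilon_1>0$,

$$W_L(k)>b(1-k_L^2)\qquad(k\in\mathbb Z_L,\ k\neq1).$$

Add $L$ *pulse* populations. Number $j$ fires only at phase $j$, with some output $x_0>0$. Assign to it the field $\tilde h(j-t)$, where

$$x_0\tilde h(k)=b(1-k_L^2)-W_L(k)+\epsilon_2(1+\mathbf 1_{k=0}).$$

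For small $\epsilon_2>0$ this is positive at $k=1$ and negative elsewhere, as required. Finally, add one silent population with field $-2\Theta<0$.

Let the columns of $\mathsf R$ be the vectors $r(t)-\frac12$, and let those of $\mathsf H$ be the assigned fields. The matrix $\mathsf G=\mathsf R^T\mathsf H$ has entries

$$\mathsf G_{t+k,t}=\text{const}+\Theta-bk_L^2+\epsilon_2\mathbf 1_{k=0}.$$

Now $-k_L^2$ is a constant plus a positive multiple of $\cos(2\pi k/L)$. So $\mathsf G$ is symmetric positive definite for large $\Theta$, and the columns of $\mathsf R$ are independent.

Let $\Pi$ be the orthogonal projection onto $\ker\mathsf R^T$. As in multisecant interpolation [16], set $C^0=\mathsf H\mathsf G^{-1}\mathsf H^T+\Pi$. Then $C^0\mathsf R=\mathsf H$. If $v^TC^0v=0$, then $v=\mathsf Ru$ for some $u$, and $\mathsf Gu=\mathsf H^Tv=0$. Thus $v=0$, and $C^0$ is positive definite. ∎

### 3.2 Stability of a simulation

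Fix a target, an accuracy $\varepsilon>0$, and a closed ball $B\supset Z$. We cut the network's feedback loop and regard the signal $z\in B$ that it carries as an input.

A *$\delta$-simulator* consists of the following for each phase $k\in\mathbb Z_L$:

- an affine space $E_k$ of states, with a norm on its directions;
- a nonempty compact convex subset $Y_k$ of the cube in $E_k$;
- $C^1$ maps $G_k:\mathbb R^d\times E_k\to E_{k+1}$ and $\pi_k:E_k\to\mathbb R^d$, with each $G_k(z,\cdot)$ preserving the cube.

With $f_k=\pi_{k+1}\circ G_k-F$, we require on $B\times Y_k$ that

$$G_k\in Y_{k+1},\qquad \|D_yG_k\|<\lambda,\qquad \|D_zG_k\|,\ |f_k|,\ \|D_zf_k\|,\ \|D_yf_k\|<\delta. \tag{6}$$

The closed loop is $y'=G_k(\pi_k(y),y)$.

**Lemma 2.** Each of the following operations preserves (6).

1. Replace $Y_k$ by its closed $\epsilon$-neighborhood, for small $\epsilon$, and then make a sufficiently $C^1$-small change of $G_k$ that preserves the cube. Afterwards $G_k(B\times Y_k)\subset\operatorname{int}Y_{k+1}$.
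2. Append variables $y^1$ that do not affect $y$ or $\pi_k$, range over compact convex sets carried into one another, and satisfy $\|\partial (y^1)'/\partial y^1\|<\lambda$.
3. Extend $G_k$ and $\pi_k$ to larger affine spaces, keeping $Y_k$, provided that on $B\times Y_k$ the derivative induced on the quotient by the old directions has norm less than $\lambda$.

The norm on the old directions is unchanged.

*Proof.* For (1), the strict inequalities persist near the compact sets. The mean value inequality sends an $\epsilon$-neighborhood into a $\lambda\epsilon$-neighborhood, which leaves room for a perturbation.

For (2) and (3), split off the new directions $y^1$. The derivative is block triangular, with diagonal blocks of norm less than $\lambda$. Use the norm $\|y\|+\kappa\|y^1\|$, with $\kappa$ small in (2) and large in (3). This makes the off-diagonal block and the new derivatives in (6) as small as needed. ∎

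Whenever we use (1), we make the changes small enough to retain the finitely many other strict inequalities already established on compact sets.

### 3.3 Construction of the population network

A partition of unity gives continuous functions $\varphi_\sigma:B\to[0,1]$ such that $\tilde\Phi=\sum_\sigma\nu_\sigma\sigma(2\varphi_\sigma-1)$ is within $\varepsilon/4$ of $\Phi$ on $Z$. Fix $\delta>0$ smaller than the distance from $F(Z)$ to the complement of $Z$.

**Step 1: a ring that computes $F$.** Finite sums of functions $g(u\cdot z+\theta)$ are dense in $C^1(B)$ [17]. Choose $u_j,c_j\in\mathbb R^d$ and real $\theta_j,\tilde c_{\sigma j}$ such that

$$\Big\|\sum_jc_jg(u_j\cdot z+\theta_j)-F\Big\|_{C^1(B)}<\frac\delta2,\qquad \Big|\sum_j\tilde c_{\sigma j}g(u_j\cdot z+\theta_j)-\varphi_\sigma\Big|<\frac\varepsilon{32}.$$

Include $2d$ *idle* indices with $u_j=0$, $\theta_j=\tilde c_{\sigma j}=0$ and $c_j=\pm R_0\mathbf e_i$, where $R_0\ge1$ and $B\subset[-R_0,R_0]^d$. Their contributions cancel in pairs.

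The ring has populations $(k,j)$ in $L\ge3$ layers. In $E_k$, only layer $k$ may have nonzero rates, denoted $m_j$. Let $\bar X_{\ell j}=1-X_{(k-\ell,j)}$ for $1\le\ell\le L$. Define

$$
\begin{gathered}
m'_j=g(u_j\cdot z+\theta_j),\qquad \pi_k=\sum_jc_jr_{(k,j)},\\
\bar X'_{1j}=\rho\bar X_{Lj}+Um_j(1-\bar X_{Lj}),\qquad \bar X'_{\ell+1,j}=\rho\bar X_{\ell j}.
\end{gathered}
$$

The second line is the depression equation in (2). Let $Y_k$ be given by $0\le m_j\le1$ and $0\le\bar X_{\ell j}\le\rho^{\ell-1}$. These sets are carried into one another, and the idle populations ensure $\pi_k(Y_k)\supset B$. Moreover,

$$f_k=\sum_jc_jg(u_j\cdot z+\theta_j)(1-\rho\bar X_{L-1,j})-F(z).$$

Choose $1<\omega<\lambda/\rho$ and $0<\kappa\le1/2$ with $\kappa\max_j|u_j|<\delta$. Use the norm

$$\kappa\max\Big(|m|_\infty,\ \frac\lambda2\max_\ell\omega^{\ell-1}|\bar X_\ell|_\infty\Big).$$

Then

$$\|D_zG_k\|<\delta,\qquad \|D_yG_k\|\le\max(\omega\rho,\ \lambda/2+\omega^{1-L}),\qquad \|D_yf_k\|=O(\omega^{-L}).$$

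Thus (6) holds for large $L$. Fix $L$ so large that Lemma 1 applies, $L\ge|\Sigma|$, and

$$\rho^{L-1}\Big(1+\max_\sigma\sum_j|\tilde c_{\sigma j}|\Big)<\min(\varepsilon/32,\,1/2).$$

**Step 2: transmission to most of the neurons.** Put $\chi_0=(q(\lambda-q)/4\beta)^2$ and fix $0<\iota<\min(\varepsilon/4,\chi_0/2,1/2)$. Add two families of type $\sigma$ for each $\sigma\in\Sigma$:

- *visible* populations $(\sigma,i)$, $1\le i\le n_v$, of size $(1-\iota)\nu_\sigma/n_v$;
- *buffer* populations $(k,\sigma,i)$, $1\le i\le n_b$, of size $\iota\nu_\sigma/(2Ln_b)$.

The remaining size $\iota\nu_\sigma/2$ of each type is divided among the ring and the populations of Steps 4 and 5. Their individual positive sizes do not matter. For Step 5 we reserve portions of two types with opposite first components, when such types exist.

Buffer layers fire in turn and obey the same resource bounds as ring layers. Define

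$$\hat\varphi_\sigma=\sum_j\tilde c_{\sigma j}r_{(k,j)},\qquad o_\sigma=\frac1{n_b}\sum_{l\in\mathbb Z_L}\sum_ir_{(l,\sigma,i)},\qquad v_\sigma=\frac1{n_v}\sum_ir_{(\sigma,i)} .$$

At phase $k$ the fields are

$$
\begin{aligned}
H_{(k+1,\sigma,i)}&=n_b\hat\varphi_\sigma+Av_\sigma-i,\qquad A=2Ln_v(1-\iota)/\iota,\\
H_{(\sigma,i)}&=n_vo_\sigma+4\beta(1-\iota)\sum_{\tilde\sigma}\nu_{\tilde\sigma}\,\sigma\cdot\tilde\sigma\,v_{\tilde\sigma}-i .
\end{aligned}\tag{7}
$$

The term $Av_\sigma$ is the feedback that symmetry will force on us. The point is that $A$ does not depend on $n_b$.

Comparison with integrals gives, for all real $x$ and all integers $J\ge1$,

$$\sum_{i=1}^Jg'(x-i)\le2,\qquad \Big|\sum_{i=1}^Jg(x-i)-\min(J,\max(0,x))\Big|\le4. \tag{8}$$

Let $N_b$ be the sum of $|\delta m|+q|\delta X|$ over the buffer, divided by $n_b$. Define $N_v$ likewise for the visible populations. With the ring held fixed, (3), (7) and (8) give

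$$N_b'\le qN_b+\frac{2A}{qn_b}N_v,\qquad N_v'\le\frac2qN_b+\Big(q+\frac{8\beta n|\Sigma|}{qn_v}\Big)N_v .$$

Take $n_v$ large, then $\kappa_1$ small, then $n_b$ large. The norm $N_b+\kappa_1N_v$ contracts by a factor less than $\lambda$, so Lemma 2(2) applies.

Consider any three steps $y_{t+1}=G_{k+t}(z_t,y_t)$ with $y_0\in Y_k$ and $z_t\in B$. By (8), the mean visible rate of type $\sigma$ in $y_3$ differs from $\varphi_\sigma(z_0)$ by at most

$$\frac\varepsilon{16}+\frac{A+4}{n_b}+\frac{4\beta n+4}{n_v}.$$

Let $M^{\rm vis}$ be the visible contribution to $M$. Enlarging $n_v$ and then $n_b$, we obtain

$$|M^{\rm vis}(y_3)-(1-\iota)\tilde\Phi(z_0)|<\frac\varepsilon4,\qquad \sum_{a\ \rm visible}w_am_a(1-m_a)\Big|_{y_1}<\frac{\chi_0}2. \tag{9}$$

The second sum is at most $2/n_v$, because $g'=g(1-g)$. Finally, use Lemma 2(1) to add $c_0r_a$ to each visible field, with $c_0>0$ small.

**Step 3: symmetric couplings.** Define a symmetric matrix $C$ by

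$$
\begin{aligned}
C_{(k+1,j),(k,l)}&=w_{(k+1,j)}\,u_j\cdot c_l,\\
C_{(k+1,\sigma,i),(k,j)}&=w_{(k+1,\sigma,i)}\,n_b\tilde c_{\sigma j},\\
C_{(k,\sigma,i),(\sigma,l)}&=(1-\iota)\nu_\sigma/n_b .
\end{aligned}
$$

Its visible block is $C^{\rm mem}+c_0\operatorname{diag}(w)$. All other off-diagonal entries vanish. Make the remaining diagonal entries so large that $C$ is admissible.

At phase $k$, call the visible populations and the two layers numbered $k+1$ *open*, and the rest *closed*. Add a periodic input $I_a(k)$ to the right side of (4). Also add $u_j\cdot(z-\pi_k(y))$ to the field of ring population $(k+1,j)$. This last term is kept in all later steps, and it vanishes in the closed loop.

On $E_k$, the layers numbered $k+1$ and $k+2$ have zero output. So the large diagonal entries and the backward couplings contribute only constants to the open fields. We can therefore choose $I_a(k)$ so that the open fields on $E_k$ are exactly those of Steps 1 and 2.

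First prescribe $m'=0$ for closed populations. Lemma 2(3) extends the simulator to all rates, since the induced quotient derivative is zero. Now replace this prescription by the actual update with $I_a(k)=-\Theta$. As $\Theta\to\infty$, the change tends to zero in $C^1$ on bounded sets. Lemma 2(1) gives a simulator that is an admissible network with periodic input.

**Step 4: generating the input internally.** Adjoin the populations of Lemma 1, with periodic output $r^c(k)$. By linear independence there is a matrix $D$ with $D(r^c(k)-\frac12)=I(k)$ for every $k$. Remove the external input and use the couplings

$$\begin{pmatrix}C&D\\D^T&\Theta C^0\end{pmatrix},$$

which are admissible for a new, sufficiently large $\Theta$.

First prescribe the clock's next rates to be $s(k+1)$. The old simulator is recovered when the clock variables take their periodic values. By (3), deviations of those variables contract by $q$ in the norm $\sum_a(|\delta m_a|+q|\delta X_a|)$. Lemma 2(3) applies.

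Take neighborhoods small enough that the signs in Lemma 1 stay strict and the $Y_k$ are disjoint. There the actual clock update converges in $C^1$ to the prescribed one as $\Theta\to\infty$. Lemma 2(1) now gives a simulator whose closed loop is an autonomous admissible network.

At this and each later stage, define

$$K=\bigcup_k\{y\in Y_k:\pi_k(y)\in Z\},\qquad \pi=\pi_k\ \text{on }Y_k. \tag{10}$$

By (6) and the choice of $\delta$, the closed loop maps $K$ into $\operatorname{int}K$, and $\pi$ sends this image into $\operatorname{int}Z$.

**Step 5: starting from a memory.** Omit this step if the first memory is constant. Otherwise consider the *cue state* $m_a=(1+\sigma_a^1)/2$, $X_a=1$.

Choose an orbit $y^*(t)$ in the image of $K$. Starting from the cue, external inputs $I(t)$ can force $m(t)=m^*(t)$ for $t\ge1$. Then $X(t)-X^*(t)\to0$ by (3). So at some time $t_0$ the forced orbit lies in $\operatorname{int}K$, with $\pi\in\operatorname{int}Z$.

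We supply these finitely many inputs by *starter* populations $0,\dots,t_0-1$ and a silent population $*$. Only starter $0$ has $\sigma^1=+1$. Put $b_i=100^{-i}$ and define a symmetric matrix $C^s$, tridiagonal on the starters, by

$$C^s_{ii}=b_i/2,\qquad C^s_{i,i+1}=2b_{i+1},\qquad C^s_{i*}=2b_i-\sum_{j\ne*}C^s_{ij}.$$

After scaling the starter block to unit diagonal, its adjacent entries are $0.4$, so it is positive definite. For large $C^s_{**}$, the whole matrix is positive definite and the field on $*$ is negative.

When $*$ is silent, the $i$th component of $C^s(r-\frac12)$ is $\sum_{j\neq*}C^s_{ij}r_j-b_i$. If only starter $i$ fires, with output $1$, this is positive only at $i+1$. If none fires, it is negative everywhere. The signs thus make the starters fire once each, in order.

The $t_0+1$ resulting vectors $r-\frac12$ are independent. We can therefore couple the starters to the old network so that they deliver $I(0),\dots,I(t_0-1)$, and zero when silent. Give them the block $\Theta C^s$, which makes the matrix admissible for large $\Theta$.

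To retain the simulator, append their resources in $[0,1]$ by Lemma 2(2), with rates fixed at zero. Append their rates by Lemma 2(3), prescribing $m'=0$. Then let $\Theta\to\infty$ and use Lemma 2(1). The first $t_0$ steps from the cue converge to the forced orbit, so the cue enters $\operatorname{int}K$.

### 3.4 Realization by stored patterns

Let $C$ be the matrix just constructed. By admissibility,

$$C_{ab}-C^{\rm mem}_{ab}=4\beta w_aw_b\,e_a\cdot e_b$$

for linearly independent vectors $e_a=(e_{ai})_i$. For a large integer $R$, choose $b_{ai}\in\{-1,-1+2/R,\dots,1\}$ within $2/R$ of $e_{ai}/\sqrt R$.

Define $P$ as follows. Draw a population $a$ with probability $w_a$, and set the memory components equal to $\sigma_a$. For each $i$, independently append a block of $R$ signs, uniform among those with average exactly $b_{ai}$. This is an extension of $\nu$.

Write $\eta=\bar\eta_a+\zeta$, where $\bar\eta_a$ is the conditional mean. The vector $\zeta$ vanishes on the memory components and sums to zero in each block. Hence

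$$\zeta\cdot\bar\eta_b=0\ \text{ for all }b,\qquad \mathbb E[\zeta\zeta^T\mid a]\le2\,\mathrm{Id}. \tag{11}$$

Indeed, the nonzero covariance eigenvalues in a block are $(1-b_{ai}^2)R/(R-1)$.

For large $R$ the $\bar\eta_a$ are distinct, so each sublattice belongs to just one population. The mean of each added pattern is $O(R^{-1/2})$, and so is its correlation with every other pattern. Also,

$$C^R_{ab}:=4\beta w_aw_b\,\bar\eta_a\cdot\bar\eta_b\longrightarrow C_{ab}.$$

By Lemma 2(1) we may replace $C$ by $C^R$, which is still positive definite.

By (11), the field in (2) is $H_\eta=H_a+4\beta\,\zeta\cdot\mathbb E[\zeta r]$. Here $H_a$ is (4) evaluated at the population averages of $r$. Define $\pi_k$ from these averages too. The space $E$ of states constant on each population is then invariant, and it carries the simulator already built.

It remains to check stability transverse to $E$. Take a perturbation with mean zero on each population, and put $\mathcal N=\|\delta m\|+q\|\delta X\|$, using norms in $L^2(P)$. At a point of $E$,

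$$\delta m'_\eta=4\beta g'(H_a)\,\zeta\cdot\mathbb E[\zeta\,\delta r].$$

Using (11) twice and $g'\le1/4$ gives

$$\|\delta m'\|^2\le16\beta^2\chi\|\delta r\|^2,\qquad \chi=\sum_aw_am'_a(1-m'_a).$$

By (9) and the choice of $\iota$, we have $\chi<\chi_0$. Since $\|\delta r\|\le\mathcal N/q$, inequality (3) yields

$$\mathcal N'\le(q+4\beta\sqrt\chi/q)\,\mathcal N<\lambda\mathcal N .$$

Lemma 2(3), followed by Lemma 2(1), gives a $\delta$-simulator on the whole state space whose closed loop is exactly $S$.

We record two further properties.

**(A)** The map $S$ is injective on the states of $E$ with all $X_a>0$. Indeed, $m'$ determines $r$ because $C^R$ is invertible. Then $X'$ determines $X$ because $\rho>0$, and $m=r/X$.

**(B)** Let $V_k$ be the space of directions that uniformly change the rates of the $d$ idle populations with $c_j=+R_0\mathbf e_i$ in layer $k$. Their mean resources exceed $1/2$ on $Y_k$. Their norm is still that of Step 1, so $\|v\|\le|D\pi_k\,v|$ for all $v\in V_k$.

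## 4. Results

### 4.1 Universality above the threshold

**Theorem 1.** Let $\Gamma>1$. For every $\beta$, every $\nu$, every target $(F,Z,\Phi)$ and every $\varepsilon>0$, there are an extension $P$ of $\nu$, a compact set $K$ with $S(K)\subset\operatorname{int}K$, and a continuous surjection $\pi:K\to Z$ with the following properties.

**(a)** Along every orbit starting in $K$, the sequence $z(t)=\pi(y(t))$ satisfies, for all $t\ge0$,

$$|z(t+1)-F(z(t))|<\varepsilon,\qquad |M(t+3)-\Phi(z(t))|<\varepsilon. \tag{12}$$

**(b)** Suppose that $F$ is a diffeomorphism from a neighborhood of $Z$ onto its image, and that $\Lambda=\bigcap_{t\ge0}F^t(Z)$ is hyperbolic. Then $S$ on its attractor $\bigcap_{t\ge0}S^t(K)$ is topologically conjugate to $(z,k)\mapsto(F(z),k+1)$ on $\Lambda\times\mathbb Z_L$, for some $L$. The $\Lambda$-component of the conjugacy is within $\varepsilon$ of $\pi$.

**(c)** $|\mathbb E\eta^\mu|<\varepsilon$ and $|\mathbb E\eta^\mu\eta^{\mu'}|<\varepsilon$ whenever $\mu>n$ and $\mu'\ne\mu$.

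**(d)** If $\eta^1$ takes both signs, the orbit starting from $m_\eta=(1+\eta^1)/2$, $X_\eta=1$ enters $\operatorname{int}K$.

For example, take $d=n$, $Z\subset\mathcal P$ and $\Phi=F^3$. After three steps, the overlaps themselves obey $M(t+1)=F(M(t))$ up to an arbitrarily small error. Neither time nor amplitude is rescaled. The initial state in (d) is the one used in [5].

*Proof.* Apply §3 with $\delta<\varepsilon$, and define $K$ and $\pi$ by (10). The first inequality in (12) follows from (6). The second follows from (9), since the other populations have total size $\iota$ and the total error is below $\varepsilon/4+2\iota+\varepsilon/4<\varepsilon$. Parts (c) and (d) were proved in §3.4 and Step 5.

For (b), we use the standard shadowing and expansiveness theorems [18]. For each sufficiently small $\delta_1>0$ there is $\delta>0$ such that every bi-infinite $\delta$-pseudo-orbit in $Z$ stays within $\delta_1$ of a unique orbit in $\Lambda$. Here such pseudo-orbits lie near $\Lambda$ by compactness, and the shadowing orbit stays in $Z$, hence in $\Lambda$. Thus each bi-infinite orbit of $S$ in $K$ determines an orbit $z^*(t)$ in $\Lambda$ and an initial phase $k$.

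Conversely, fix $z^*$ and $k$. The operator

$$(\mathcal Lv)(t)=v(t+1)-DF(z^*(t))v(t)$$

has an inverse on $\ell^\infty(\mathbb Z)$, with norm bounded by some $A_0$ independent of $z^*$. The inverse is obtained by summing the stable components forward and the unstable components backward.

For any sequence $z(t)\in B$, (6) gives a unique sequence $y(t)\in Y_{k+t}$ with $y(t+1)=G_{k+t}(z(t),y(t))$. It depends on $z$ with Lipschitz constant $\delta/(1-\lambda)$ in the supremum norms. It lies in $E$, because $E$ is invariant and meets every $Y_k$.

Put $z=z^*+v$. The sequence $y$ is an orbit of $S$ with $\pi(y)=z$ precisely when

$$\mathcal Lv=[F(z^*+v)-F(z^*)-DF(z^*)v]+f(z,y).$$

Choose $\delta_1<\varepsilon$ so small that, for $\|v\|_\infty\le\delta_1$, the sequence $z$ stays in $Z$ and the bracket has Lipschitz constant at most $1/(4A_0)$. The last term has size at most $\delta$ and Lipschitz constant at most $\delta+\delta^2/(1-\lambda)$. For small $\delta$, the contraction principle gives exactly one solution in this ball.

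We have obtained a bijection from bi-infinite orbits in $K$ onto $\Lambda\times\mathbb Z_L$ that intertwines the dynamics. Its graph is closed and both spaces are compact, so it is a homeomorphism. These orbits lie in $E$ and satisfy $0<m<1$, hence $X>0$. By (A), each is determined by its state at time zero. Those states form the attractor. ∎

The hypothesis on $\Gamma$ cannot be weakened; see Theorem 4 below.

### 4.2 Chaotic switching with prescribed statistics

**Theorem 2.** Let $\Gamma>1$, and let $\beta$ and $\nu$ be arbitrary. Fix an irreducible aperiodic Markov chain on $\{1,\dots,n\}$ and $\varepsilon>0$. There are an extension $P$ satisfying Theorem 1(c), and a nonempty compact set $K$ with $S(K)\subset\operatorname{int}K$, such that the following hold.

**(a)** At every $y\in K$, $\liminf_{t\to\infty}t^{-1}\log\|DS^t(y)\|\ge\log2$.

**(b)** Let $y(0)$ have any absolutely continuous law on $\operatorname{int}K$. For all sufficiently large $T$, its orbit can be coupled with a stationary copy $\mu(t)$ of the chain so that

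$$\frac1T\sum_{t<T}\mathrm{Prob}\big[M^{\mu(t)}(t)<1-\varepsilon\big]\le\varepsilon .$$

Thus the network retrieves almost perfectly the memory named by the chain, at almost all times. The only randomness in the network is its initial state.

*Proof.* **Coding the chain.** We use the random-map representation of Propp and Wilson [19]. Let $\psi_t$ be independent random maps of $\{1,\dots,n\}$ that send the states independently according to the transition probabilities. Any two trajectories coalesce almost surely. Choose $\ell$ so that a composition of $\ell$ maps is constant with probability at least $1-\varepsilon/8$.

Choose an integer $Q\ge\max(3,16/\varepsilon)$ so large that each $\psi_t$ can be coupled to equal a fixed function of a uniform digit $\omega_t\in\{0,\dots,Q-1\}$, except with probability $\varepsilon/(8\ell)$. Use independent copies of this coupling. Composing the maps gives a function $\Psi$ and a stationary chain with

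$$\mathrm{Prob}[\mu(t+3)\ne\Psi(\omega_t,\dots,\omega_{t+\ell-1})]\le\varepsilon/4. \tag{13}$$

Take $Z=\{z\in\mathbb C:\frac12\le|z|\le\frac32\}$ and $F(z)=(z/|z|)^Q$, smoothed near the origin. Divide the circle into $Q^\ell$ equal arcs, labeled by words of length $\ell$. Let $\Phi$ depend only on the angle $\theta$ of $z$. On each arc, set it equal to the overlap vector of the memory named by $\Psi$. Within $\pi Q^{-\ell-1}$ of the endpoints, interpolate linearly instead. Apply §3 with

$$\delta<\min\big(1/20,\ \pi Q^{-\ell-1},\ (\varepsilon/(16(\ell+1)))^2\big).$$

**Expansion.** Consider a tangent vector with $|dz|+\|dy\|\le3|d\theta|$. By (6),

$$|dz'-iQF(z)\,d\theta|\le3\delta|d\theta|,\qquad |z'-F(z)|<\delta,\qquad \|dy'\|\le3|d\theta| .$$

It follows that

$$|d\theta'-Q\,d\theta|\le5Q\delta|d\theta|,\qquad |dz'|+\|dy'\|\le(Q+3+3\delta)|d\theta|\le3|d\theta'| .$$

This cone is therefore invariant, and angles expand by at least $Q(1-5\delta)>2$. By (B), the cone contains the direction in $V_k$ that changes $\theta$ and keeps $|z|$ fixed. This proves (a).

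**Distribution of the digits.** Lift the angles so that $\theta(t+1)=Q\theta(t)+e(t)$ with $|e(t)|\le2\delta$. The limit $\theta^*=\lim Q^{-t}\theta(t)$ satisfies

$$|Q^t\theta^*-\theta(t)|\le\delta. \tag{14}$$

Let $\omega^*_0,\omega^*_1,\dots$ be the base-$Q$ digits of $\theta^*/2\pi$ modulo $1$.

By (B), the quantities $\theta$, $|z|$ and $y\bmod V_k$ are local coordinates. Suppose first that the initial density is bounded and supported in one coordinate box, of angular width at most $1$. On each $\theta$-line of this box, $\theta(T)$ is monotone with derivative at least $[Q(1-5\delta)]^T$.

Fixing the first $T$ digits confines $\theta^*$ to at most two intervals of length $2\pi Q^{-T}$. By (14), it confines $\theta(T)$ to at most two intervals of length $2\pi+2\delta$. Each word therefore has probability at most $C_1[Q(1-5\delta)]^{-T}$, with $C_1$ independent of $T$. The relative entropy of the first $T$ digits with respect to the uniform law is at most $\log C_1+7\delta T$.

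Marton's inequality [20] states that a law on words of length $T$, with relative entropy $\mathcal H$ with respect to a product law, can be coupled to that law with expected fraction of disagreements at most $\sqrt{\mathcal H/(2T)}$. Here the limit superior of this bound is at most $2\sqrt\delta$.

Every absolutely continuous law is a countable mixture of laws of the kind just treated. Mixing the couplings and using dominated convergence gives the same limiting bound.

**Retrieval.** Combine this coupling with (13). Suppose that $\omega^*$ and $\omega$ agree at $t,\dots,t+\ell$, that $\omega_{t+\ell}\notin\{0,Q-1\}$, and that the exceptional event in (13) does not occur. By (14), $\Phi(z(t))$ is then the overlap vector of memory $\mu(t+3)$. By (12), $M^{\mu(t+3)}(t+3)>1-\varepsilon$. The expected fraction of other times is at most

$$2(\ell+1)\sqrt\delta+2/Q+\varepsilon/4+o(1)\le\varepsilon/2+o(1).\qquad∎$$

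### 4.3 The network of $N$ neurons

Let $\hat y=(\hat m_\eta,\hat X_\eta)$ consist of the sublattice averages of $s_i$ and $x_i$ in (1).

**Theorem 3.** In Theorem 1, suppose that $\eta^1$ takes both signs. Start (1) from $s_i=(1+\xi_i^1)/2$, $x_i=1$. There are $c>0$ and $t_0$ such that, for all large $N$, the following holds with probability at least $1-e^{-cN}$. For all $t_0\le t\le e^{cN}$, we have $\hat y(t)\in K$, and (12) holds for $z(t)=\pi(\hat y(t))$ and the actual overlaps $N^{-1}\sum_i\xi_i^\mu(2s_i-1)$.

*Proof.* Fix $\epsilon>0$. Except with exponentially small probability, all relative sublattice sizes are within $\epsilon$ of their means.

Given the past through time $t-1$, the numbers $x_i(t)\in[0,1]$ are known and the $s_i(t)$ are independent. Within a sublattice their means agree up to $O(1/N)$, the error coming from the omitted self-coupling. Apply Hoeffding's inequality to the averages of $s_i(t)$ and $s_i(t)x_i(t)$. Except with exponentially small probability, $\hat m_\eta(t)$ is within $\epsilon$ of its conditional mean, and the average output is within $3\epsilon$ of $\hat m_\eta(t)\hat X_\eta(t)$. At time zero the latter equality is exact.

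A union bound now gives $|\hat y(t+1)-S(\hat y(t))|=O(\epsilon)$ for all $t\le e^{cN}+3$, with the asserted probability when $c$ is small. The implied constant depends only on the fixed model.

By Theorem 1(d) and continuity, $\hat y(t_0)\in K$ for some fixed $t_0$ if $\epsilon$ is small. Since $S(K)$ is a compact subset of $\operatorname{int}K$, the trajectory then remains in $K$. The inequalities (12) have a uniform positive margin on $K$, so they too persist for small $\epsilon$. ∎

### 4.4 Behavior at and below the threshold

**Theorem 4.** If $\Gamma\le1$, then for every pattern law and every $\beta$, each orbit of $S$ approaches the set of fixed points.

The proof is in the appendix. In particular, the conclusion of Theorem 1 fails at these parameters for any target whose overlaps must keep moving.

## 5. Conclusion

For $\tau>1$, the quantity $U\tau(2\tau-1)$ separates two regimes of the associative memory model. At or below $1$, no pattern statistics can sustain macroscopic motion. Above $1$, suitable statistics approximate any smooth dynamics with a trapping region, and can produce chaotic recall governed by a prescribed Markov chain. Periodic touring among memories is one instance of this general capability.

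The patterns are designed so that a small fraction of the neurons computes the dynamics and steers the rest. We have not shown that the prescribed attractor is the only one, or that the memories remain attractors when depression is removed. The Markov statistics are proved for the macroscopic map, whereas Theorem 3 concerns the error per step. It remains open how many extra patterns are needed, and whether the three-pattern ensemble of [5] is itself chaotic for some parameters.

## Appendix: Lyapunov function for $\Gamma\le1$

We extend the usual free-energy argument for synchronous networks [2]. Write $\Delta$ for the one-step increment. On each sublattice put

$$D=(1-X)/\gamma,\qquad r^\circ=(1-U)r+UD .$$

Then $D'=\rho D+r/\tau$ and $X'=r^\circ+(X-r)$. With $\psi(x)=x\log x$, convexity gives

$$\psi(r^\circ)+\gamma\psi(D')\le\psi(r)+\gamma\psi(D). \tag{15}$$

Since $0<\rho<1$, equality requires $r=D$.

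The new output $r'=g(H)X'$ is the unique minimizer of $\psi(x)+\psi(X'-x)-Hx$ on $[0,X']$. Compare it with $x=r^\circ$, and use $r'-r^\circ=\Delta r+\gamma\Delta D$. For

$$\mathcal E=\mathbb E[\psi(r)+\psi(X-r)+\gamma\psi(D)]$$

this yields

$$\Delta\mathcal E\le4\beta\,u\cdot(\Delta u+\gamma\Delta w),\qquad u=\mathbb E[\eta(r-\tfrac12)],\quad w=\mathbb E[\eta(D-\tfrac12)]. \tag{16}$$

Put $v=u-w$, so that $\Delta w=v/\tau$ and $\Delta u=v'-\rho v$. We have

$$
\begin{aligned}
2u\cdot\Delta u&=\Delta|u|^2-\tau^{-2}|v|^2-\tau^{-1}\Delta|v|^2-\rho|\Delta v|^2,\\
2\gamma\,u\cdot\Delta w&=\gamma\Delta|w|^2+\Gamma\tau^{-2}|v|^2 .
\end{aligned}
$$

Therefore the continuous function

$$\mathcal F=\mathcal E-2\beta\big(|u|^2+\gamma|w|^2-|v|^2/\tau\big)$$

satisfies

$$\Delta\mathcal F\le-2\beta\big(\rho|\Delta v|^2+(1-\Gamma)|v|^2/\tau^2\big)\le0 .$$

On the limit set of any orbit, $\mathcal F$ is constant. Equality must then hold in (15) and in the minimization, so $r=D$ and $r'=r^\circ=r$. Hence $X'=X$. Also $X>0$, since $X=0$ would give $r=0\ne D$. Thus $m'=m$, and every limit point is a fixed point. This proves Theorem 4. ∎
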